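# Best-of-Both-Worlds for Communicating Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with bandit feedback in a known finite Markov decision process (MDP) that is never reset and whose policies need not mix. In such communicating MDPs, the worst-case regret is $\widetilde\Theta(T^{2/3})$ for adversarial losses, while $O(\log T)$ is attainable for stochastic losses. We determine when one algorithm can attain both. The answer depends on the number $k_*$ of cyclic classes formed by the optimal state-action pairs. We give an algorithm with adversarial regret $\widetilde O(T^{2/3})$ whose stochastic regret is $O(\log T)$ if $k_*=1$ and $O(T^{1/3})$ otherwise. It does not require a unique optimal policy. Conversely, on every instance with $k_*\ge2$ and positive optimal loss, adversarial regret $\widetilde O(T^{\beta})$ with $\beta<1$ forces stochastic regret $\widetilde\Omega(T^{1-\beta})$. We match this trade-off for all $\beta\in[2/3,1)$. The upper bound is a polynomial-time reduction that applies to any adversarial algorithm. Its analysis rests on two inequalities for finite Markov chains whose constants depend only on the number of states.

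## 1 Introduction

Many control problems, such as scheduling, routing and inventory management, consist of one long interaction without resets. Their standard model is the communicating MDP. Every state can be reached from every other, but a given policy may mix slowly, cycle, or remain in one part of the state space.

Learning in this model has been studied in two separate regimes. For stochastic losses, optimistic algorithms have logarithmic regret (Jaksch et al., 2010). For adversarial losses with bandit feedback and known transitions, the worst-case regret is $\widetilde\Theta(T^{2/3})$ (Dekel et al., 2014; Dai et al., 2022). A *Best-of-Both-Worlds* (BoBW) algorithm attains both rates without being told the regime. Such algorithms exist for episodic MDPs and for bandits with switching costs. To our knowledge, none is known for general communicating MDPs.

**Challenges.** *i)* A BoBW algorithm can afford to neglect a bad action because any competitor that uses it has already accumulated a deficit. Without mixing, a stationary competitor can drift toward an action late in the game, so this deficit is in doubt. *ii)* The competitor's state distribution changes over time. Accurate estimates of the average losses therefore do not determine its loss. *iii)* Moving between two optimal behaviors can be costly, yet the learner has to watch both. These obstacles lead to the question:

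> ***When can BoBW guarantees be achieved without resets and without mixing?***

**Our Contributions.** We answer this question for aperiodic communicating MDPs with known transitions. The benchmark is the best randomized stationary policy from the best initial state.

- We give a polynomial-time reduction, `Screen-and-Guard`, with a parameter $L\ge\sqrt T$. It adds $\widetilde O(L)$ to the regret of any adversarial algorithm. Its stochastic regret is $O(\log T)$ if the optimal pairs form one cyclic class, and $O(\log T+T/L)$ otherwise (Theorem 4.1).
- We prove that the term $T/L$ is necessary, up to logarithms, on *every* instance with several optimal classes and positive optimal loss (Theorem 5.1). Hence the best stochastic regret compatible with adversarial regret $\widetilde O(T^{2/3})$ is either $O(\log T)$ or $\widetilde\Theta(T^{1/3})$.
- We prove two facts about finite Markov chains (Section 4.2). A visit probability is never much larger than its own recent average. Moreover, its correlation with any sequence is controlled by that sequence's sums along arithmetic progressions of small modulus.

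## 2 Related Works

**Adversarial MDPs without Resets.** Even-Dar et al. (2009) obtained $\sqrt T$ regret under uniform mixing and full information. Neu et al. (2014) extended this to bandit feedback, assuming also that stationary probabilities are bounded below. Without mixing, Dekel and Hazan (2013) obtained $\widetilde O(T^{2/3})$ for deterministic MDPs, and Dekel et al. (2014) proved a matching lower bound. For stochastic transitions and an available "stay" action, Chandrasekaran and Tewari (2021) handled full information. Dai et al. (2022) then gave an exponential-time bandit algorithm with regret $\widetilde O(T^{2/3})$. These works assume known transitions and give no logarithmic guarantee. We use the switching device of the former paper and a variant of the algorithm of the latter.

**BoBW Bandits and Episodic MDPs.** Bubeck and Slivkins (2012) introduced the approach of testing for stochasticity and switching algorithms if the test fails. Auer and Chiang (2016) reached $O(\log T)$ by sampling more often after suspicious observations, an idea we also use. Regularization gives BoBW guarantees for bandits (Zimmert and Seldin, 2021), also with tied optimal arms (Ito, 2021), and for episodic MDPs (Jin and Luo, 2020; Jin et al., 2021; Li et al., 2026). Dann et al. (2023) gave a general reduction for problems with a unique optimum in which changing decisions is free. We subtract value-function differences from the losses, as in the loss shifting of Jin et al. (2021).

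**BoBW with Switching Costs.** The closest results concern bandits with switching costs, which are particular deterministic MDPs. With adversarial regret of order $T^{2/3}$, Rouyer et al. (2021) obtained stochastic regret $O(T^{1/3}/\Delta)$. Amir et al. (2022) improved this to $O(\log T/\Delta^2)$, also for stochastically constrained losses. Both compete with fixed arms and assume a unique best arm, so none of the three challenges above arises.

## 3 Preliminaries

**Notations.** Let $\mathcal S$ and $\mathcal A$ be the state and action sets, and let $\mathcal Z=\mathcal S\times\mathcal A$. Put $S=\max\{3,|\mathcal S|\}$, $A=|\mathcal A|$, $N=|\mathcal Z|$ and $\iota=10\log(SAT)$. We write $\mathrm{poly}(\cdot)$ for a polynomial with absolute coefficients and degree, and $\widetilde O$ hides logarithmic factors.

A *progression* is a residue class of integers with modulus at most $2S$. There are at most $3S^2$ progressions. The *discrepancy* of a finitely supported sequence $r$ is
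$$\mathrm{disc}(r)=\max_{\text{progressions }\mathsf P}\ \max_t\ \Big|\sum_{u\le t,\ u\in\mathsf P}r_u\Big|.$$

### 3.1 Communicating MDPs

The learner knows the transition kernel $P$ and the horizon $T$. At step $t$ it observes $s_t$, chooses $a_t$, and sees only the loss $\ell_t(z_t)\in[0,1]$, where $z_t=(s_t,a_t)$.

**Regret Metric.** A *comparator* is a randomized stationary policy together with an initial distribution. Let $\rho_t$ be the law of its state-action pair at step $t$. The regret is
$$\mathrm{Reg}_T=\sup_{\text{comparators}}\ \mathbb E\sum_{t=1}^T\big(\ell_t(z_t)-\langle\rho_t,\ell_t\rangle\big).$$

**Assumption 3.1.** The transition graph of the MDP is strongly connected and aperiodic.

This assumption concerns the graph of all actions together. Individual policies may be periodic or reducible. It is equivalent to the existence of an integer $H\ge1$ such that, for all $s,s'$, some policy started at $s$ is at $s'$ after exactly $H$ steps with probability at least $1/H$. We take the least such $H$.

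Chandrasekaran and Tewari (2021) and Dai et al. (2022) assume diameter $D$ and one state with a "stay" action. In that case $H\le8\lceil D\rceil$. Indeed, the learner reaches that state within $2D$ steps with probability at least $1/2$ and can wait there. From there it hits any target at some fixed time at most $2D$ with probability at least $1/(4D)$.

**Jumps.** To *jump* to $s'$, follow the $H$-step policy that maximizes the probability $p$ of ending at $s'$. If it ends there, declare success with probability $1/(Hp)$. A jump thus succeeds with probability exactly $1/H$, whatever its origin and target. To *sync* to a distribution on $\mathcal Z$, jump to independent samples of its state marginal until a jump succeeds. This takes $H^2$ steps in expectation.

**Flat Functions.** Let $\mathcal Q$ be the polytope of stationary distributions on $\mathcal Z$. Define $\nabla h(s,a)=h(s)-\sum_{s'}P(s'|s,a)h(s')$ and
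$$\mathcal F=\{g+\nabla h:\ g\in[0,1],\ h\in[0,H^2]^{\mathcal S}\}.$$
We call $g$ the *gain* of $f=g+\nabla h$. We have $\langle x,f\rangle=g$ for all $x\in\mathcal Q$. By telescoping, for any way of playing and any bounded stopping times $t_1\le t_2$,
$$\Big|\mathbb E\sum_{t_1\le t<t_2}(f(z_t)-g)\Big|\le H^2.\tag{1}$$

**Cyclic Classes.** Call $Z\subseteq\mathcal Z$ *recurrent* if it is the support of some $x\in\mathcal Q$. Let $\pi_Z$ choose uniformly among the actions that $Z$ contains at the current state. It induces a Markov chain $K_Z$ on $Z$ without transient states.

Split each irreducible component of $K_Z$ into its cyclic classes, and let $k(Z)$ be the total number of classes. Pairs with the same state lie in the same class, so $k(Z)\le S$. For a class $C$, let $\mu_C$ be the stationary law of its component conditioned on $C$. The chain permutes the laws $\mu_C$, so their average $x_Z$ belongs to $\mathcal Q$.

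Let $\tau(Z)$ be the least positive integer $\tau$ such that $x_Z\ge1/\tau$ on $Z$ and $\|K_Z^\tau(z,\cdot)-K_Z^\tau(z',\cdot)\|_{TV}\le1/2$ whenever $z,z'$ share a class.

### 3.2 Adversarial and Stochastic Regimes

**Adversarial Regime.** The losses are an arbitrary sequence fixed in advance.

**Stochastic Regime.** The loss functions are i.i.d. with mean $\bar\ell$. Let $g_*=\min_{x\in\mathcal Q}\langle x,\bar\ell\rangle$, and let $Z_*$ be the union of the supports of the minimizers. This set is recurrent. Write $k_*=k(Z_*)$, $\tau_*=\tau(Z_*)$ and $x_*=x_{Z_*}$.

By strict complementarity in linear programming, there is $f_*=g_*+\nabla h_*$ such that $\delta:=\bar\ell-f_*$ vanishes on $Z_*$ and is positive elsewhere. Since $\nabla h_*\le1$ and any state can be reached in $H^2$ expected steps, $h_*$ has span at most $H^2$. Hence $f_*\in\mathcal F$ and $0\le\delta\le2H^2$.

The *gap* $\Delta$ is the largest number in $(0,1]$ for which $f_*$ can be chosen with $\delta\ge\Delta$ outside $Z_*$. We fix such an $f_*$ and call $\delta(z_t)$ the *cost* of step $t$. By (1),
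$$\mathbb E\sum_t\delta(z_t)-H^2\ \le\ \mathrm{Reg}_T\ \le\ \mathbb E\sum_t\delta(z_t)+2H^2.\tag{2}$$

## 4 BoBW without Mixing: Challenges and Core Technical Insights

### 4.1 Algorithm and Results

The algorithm proposes candidates $Z$ for $Z_*$. A short routine, `Screen`, rejects wrong candidates cheaply when the losses are stochastic. A second routine, `Guard`, plays inside $Z$ for as long as it can certify that no comparator is gaining. If all candidates fail, a base adversarial algorithm takes over. Everything stops when the horizon is reached.

Let $\Lambda=60c_0S^{10}$, where $c_0$ is the absolute constant of Lemma 4.5. Given an estimate $\hat\ell$ and an accuracy $\epsilon$, put $\hat g=\min_{x\in\mathcal Q}\langle x,\hat\ell\rangle$ and define the score
$$m(z)=\max\{\hat\ell(z)-f(z):\ f\in\mathcal F,\ f\le\hat\ell+\epsilon,\ f\text{ has gain at least }\hat g-\epsilon\}.\tag{3}$$
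This linear program is feasible by duality. Both routines use the *margin condition*
$$f\in\mathcal F,\qquad f(z)\le\hat\ell(z)-\Lambda\epsilon\quad\text{for all }z\notin Z.\tag{4}$$

> **Algorithm 1: `Screen-and-Guard`** (input: an integer $L$ and a base algorithm)
>
> For $\epsilon=1/2,1/4,\dots$, while $\epsilon\ge T^{-1/4}$:
> 1. Using jumps, sample every pair $\lceil\iota/\epsilon^2\rceil$ times. Let $\hat\ell$ be the empirical means.
> 2. The *candidates* are the sets $Z=\{z:m(z)\le m(z')\}$, $z'\in\mathcal Z$, that are recurrent and satisfy $\tau(Z)^5\le1/\epsilon$ and $\tau(Z)^2\sqrt T\le L$.
> 3. For each candidate $Z$, run `Screen`$(Z)$. If it accepts, run `Guard`$(Z)$.
>
> Run the base algorithm for the remaining steps.

Below, $k=k(Z)$ and $\tau=\tau(Z)$.

> **Algorithm 2: `Screen`$(Z)$**
>
> For $n=1,2,4,\dots$, while $n\le\sqrt T$:
> 1. For each class $C$, sync to $\mu_C$ and follow $\pi_Z$ for $n$ steps.
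> 2. For $z\in Z$, let $\tilde\ell(z)$ be the total loss observed at $z$ in these $kn$ steps, divided by $kn\,x_Z(z)$.
> 3. Reject unless some $f$ satisfies (4) and $|f-\tilde\ell|\le\xi_n:=4\tau^2\sqrt{\iota/n}$ on $Z$.
>
> Accept.

`Guard` counts time $u=0,1,\dots$ from its own start. Set
$$\Gamma=6S^3,\qquad Q=4NH\log(96S^2N),\qquad i_{\max}=\lceil\log_2\iota\rceil,\qquad n_j=2^j\lceil8^{i_{\max}}Q/\epsilon^2\rceil.$$
For each $j\ge0$, split $[\Gamma n_j,2\Gamma n_j)$ into $\Gamma$ *phases* of length $n_j$. At most $\Gamma\log_2T$ phases begin before the horizon. Each phase has its own *level*, initially $0$.

> **Algorithm 3: `Guard`$(Z)$**
>
> **Play.** Sync to $x_Z$, then follow $\pi_Z$. The steps that follow $\pi_Z$ are *exploit steps*, and an uninterrupted stretch of them is a *run*. If $k\ge2$, sync again whenever a run reaches length $L$.
>
> **Check.** At the start and after every exploit step, return unless there is a *certificate*. This is an $f$ satisfying (4), with values in $[0,1]$ on $Z$, such that
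> $$\Big|\sum_{u\in I\cap\mathsf P}(\ell_u(z)-f(z))\mathbf 1\{z_u=z\}\Big|\le\sqrt{|I|\iota}\tag{5}$$
> for all $z\in Z$, all progressions $\mathsf P$, and all contiguous parts $I$ of the list of exploit steps so far.
>
> **Probe.** A time $u$ within the horizon is *open* if it lies in a phase and, at step $u-H$, the routine is running with no earlier probe in progress. Let that phase have length $n$ and current level $i$. With probability $q=8^iQ/(\epsilon^2n)$, interrupt play at step $u-H$, draw $z=(s,a)$ uniformly from $\mathcal Z$, jump to $s$, and play $a$ at step $u$. If the jump succeeded, set
> $$\hat r_u(z)=\frac{NH}{q}\big(\ell_u(z)-\hat\ell(z)\big).$$
> All other entries of $\hat r$ are zero. After the probe, restart **Play** with a sync.
>
> **Escalate.** After a probe at time $u$, let $J$ be the interval of times up to $u$ that the phase has spent at level $i$. If $\mathrm{disc}(\hat r(z)\mathbf 1_J)>\epsilon|J|+2^{-i}\epsilon n$ for some $z$, increase the level from time $u+1$ on. Return if it exceeds $i_{\max}$.

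Apart from the base algorithm, all computations are matrix operations, dynamic programs and linear programs of size polynomial in $S,A,H,T$.

**Theorem 4.1 (BoBW Reduction).** *Let $\sqrt T\le L\le T$. Suppose the base algorithm has adversarial regret at most $R$, from every initial state and for every horizon up to $T$. Then Algorithm 1 satisfies both of the following.*

***1. Adversarial Regime:***
$$\mathrm{Reg}_T\le R+\widetilde O\big(\mathrm{poly}(S,A,H)\,L\big).$$

***2. Stochastic Regime:*** *If $L\ge\tau_*^2\sqrt T$ and $T\ge\mathrm{poly}(S,A,\tau_*,1/\Delta)$, then*
$$\mathrm{Reg}_T\le\mathrm{poly}(S,A,H,\tau_*)\,\frac{\log T}{\Delta^2}+\mathbf 1\{k_*\ge2\}\,\frac{2H^4T}{L}.$$

The proof is in Appendices B and C. The algorithm knows none of $\Delta,\tau_*,k_*$, and its adversarial bound involves no mixing time. Appendix D adapts the exponential-weights algorithm of Dai et al. (2022) to our benchmark, with $R=\widetilde O((SA+H^2)T^{2/3})$. Taking $L=\lceil T^{2/3}\rceil$ gives the following.

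**Corollary 4.2.** *One algorithm has adversarial regret $\widetilde O(\mathrm{poly}(S,A,H)\,T^{2/3})$, stochastic regret $O(\log T)$ on every instance with $k_*=1$, and stochastic regret $O(T^{1/3})$ on every other instance.*

**Remark 4.3 (Tightness and Constants).** The rates $T^{2/3}$ and $\log T$ cannot be improved in general (Dekel et al., 2014; Lai and Robbins, 1985). Section 5 shows that $T^{1/3}$ cannot be improved either. The dependence on $\tau_*$ can be removed from the leading term: a variant in Appendix C.3 has $\limsup_T\mathrm{Reg}_T/\log T\le\mathrm{poly}(S,A,H)/\Delta^2$ when $k_*=1$.

### 4.2 Challenges and Core Technical Insights

Let $f$ be a certificate with gain $g$. The learner loses about $g$ per step. By (1), a comparator loses about $g+\langle\rho_u,\ell_u-f\rangle$ per step. We must therefore show that $\sum_u\rho_u(z)(\ell_u(z)-f(z))$ is not very negative for any $z$.

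The weights $\rho_u(z)$ have a special form. Call $w_u=\nu M^ub$, $u\ge0$, a *visit sequence* if $\nu$ is a distribution, $M$ is an $S\times S$ stochastic matrix and $b\in[0,1]^S$. For every comparator and every $z$, the sequence $\rho_u(z)$ is a visit sequence from any starting time.

**A Comparator Pays in Advance.** The first lemma resolves challenge *i)*. A comparator that is likely to use a pair now has used it comparably often in the recent past.

**Lemma 4.4.** *Every visit sequence satisfies $w_u\le\frac{2S^3}{n}\sum_{v=u-n}^{u-1}w_v$ for all integers $S\le n\le u$.*

This is similar in spirit to the bounds of Norris et al. (2017) on first-visit probabilities, but it is relative to the mass of $w$.

**Progressions Suffice as Tests.** The second lemma resolves challenge *ii)*. It replaces the continuum of comparators by $O(S^2)$ running sums per pair.

**Lemma 4.5.** *There is an absolute constant $c_0\ge1$ such that the following hold for every visit sequence $w$ and every real sequence $r$.*

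*(a) If $r$ is supported on $[0,T)$, then $|\sum_uw_ur_u|\le c_0S^7\log(2T)\,\mathrm{disc}(r)$.*

*(b) If $r$ is supported on $[t,t+n)$ and $t\ge3S^3n$, then*
$$\Big|\sum_uw_ur_u\Big|\le c_0S^7\,\frac{\mathrm{disc}(r)}{n}\sum_{v=t-3S^3n}^{t-1}w_v.$$

Using one fixed family of filters for a whole class of dynamics recalls spectral filtering (Hazan et al., 2017). Here the family comes from the geometry of the eigenvalues of stochastic matrices.

Part (a) handles the pairs in $Z$, which are observed often. Pairs outside $Z$ may be observed only $O(\log T)$ times, so their cumulative estimation error can be linear in $T$. Part (b) makes the effect of this error proportional to the comparator's own past use of the pair. The margin (4) then pays for it. The constant in (b) does not depend on $T$, which is what permits a single logarithm in the stochastic regret.

## 5 Several Optimal Classes: The Price of Robustness

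Purely stochastic algorithms have logarithmic regret even when $k_*\ge2$ (Jaksch et al., 2010). Robust algorithms do not. The proof hides a change in a time window that the learner does not inspect, as in lower bounds for switching bandits (Garivier and Moulines, 2011).

**Theorem 5.1.** *Fix an MDP satisfying Assumption 3.1 and a stochastic instance with $k_*\ge2$. If an algorithm has regret $R_{\rm sto}$ on this instance and regret at most $R_{\rm adv}$ on every loss sequence, then*
$$(R_{\rm adv}+5H^2)(8R_{\rm sto}+12H^2)\ \ge\ g_*\Delta\,T.$$

*Proof.* By (2), the expected number of steps outside $Z_*$ is at most $B=(R_{\rm sto}+H^2)/\Delta$. Take $\lfloor2B\rfloor+1$ disjoint windows of length $n=\lfloor T/(\lfloor2B\rfloor+1)\rfloor$. We show that $R_{\rm adv}\ge g_*n/4-4H^2$. This is trivial for $n=0$, and it implies the theorem because $n\ge\Delta T/(2R_{\rm sto}+3H^2)-1$.

In some window $W$, the learner plays only pairs of $Z_*$ with probability at least $1/2$. On that event it follows one of $k_*$ *tracks*, where a track consists of a class at the first step of $W$ and its successors at the later steps. Distinct tracks occupy disjoint sets of states at every time. Hence some track has its states avoided throughout $W$ with probability at least $1/4$.

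Modify the losses by setting them to zero on this track during $W$. The policy $\pi_{Z_*}$, started in the appropriate class, follows the track. By (1), its expected loss is at most $g_*(T-n)+2H^2$.

The learner sees no change until it meets the track, so it still avoids the track with probability at least $1/4$. Apply $\bar\ell\ge f_*$ and (1) to the steps before it meets the track or $W$ ends, and again to the steps after $W$. Its expected loss is at least $g_*(T-n+n/4)-2H^2$. The modified losses are generated independently of the learner, so some fixed realization has regret at least $g_*n/4-4H^2$. ∎

**Corollary 5.2 (Dichotomy).** *Fix $\beta\in[2/3,1)$ and a stochastic instance with $g_*>0$. Among algorithms with adversarial regret $\widetilde O(T^\beta)$, the best stochastic regret is $O(\log T)$ if $k_*=1$, and $\widetilde\Theta(T^{1-\beta})$ if $k_*\ge2$. Algorithm 1 with $L=\lceil T^\beta\rceil$ attains these rates on all instances.*

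**Remark 5.3 (The Benchmark).** Our upper bounds also hold against deterministic policies that start in the learner's initial state, since that benchmark is weaker. If $Z_*$ has two irreducible components, so does the lower bound, with different constants. To see this, use components as tracks and let the comparator first walk to its component, which adds $O(H^2)$ to its loss. Only the case of a single periodic component uses the free initial state.

## 6 Conclusion

In an aperiodic communicating MDP with positive optimal loss, logarithmic stochastic regret is compatible with $\widetilde O(T^{2/3})$ adversarial regret exactly when the optimal pairs form one aperiodic component. Ties within that component do not change the rate. With several optimal classes, the product of the two regrets must be of order at least $T$, and our reduction matches this up to logarithms.

Our results concern known transitions and expected regret against oblivious adversaries. The polynomial factors are large, and we do not claim that the dependence on $\Delta$ is optimal. The reduction runs in polynomial time, but the base algorithm used in Corollary 4.2 does not. Unknown transitions and corrupted stochastic losses are natural next cases.

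## References

- I. Amir, G. Azov, T. Koren, R. Livni. Better best of both worlds bounds for bandits with switching costs. NeurIPS, 2022.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- G. Chandrasekaran, A. Tewari. Learning in online MDPs: is there a price for handling the communicating case? arXiv:2111.02024, 2021.
- Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS, 2022.
- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- O. Dekel, E. Hazan. Better rates for any adversarial deterministic MDP. ICML, 2013.
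- N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat., 1946.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
- D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
- S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT, 2021.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- T. Jin, L. Huang, H. Luo. The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. NeurIPS, 2021.
- T. Jin, H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. NeurIPS, 2020.
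- R. Kellogg, A. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. Linear Algebra Appl., 1978.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
- M. Li, T. Tsuchiya, K. Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903, 2026.
- G. Neu, A. György, C. Szepesvári, A. Antos. Online Markov decision processes under bandit feedback. IEEE Trans. Autom. Control, 2014.
- J. Norris, Y. Peres, A. Zhai. Surprise probabilities in Markov chains. Combin. Probab. Comput., 2017.
- C. Rouyer, Y. Seldin, N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. ICML, 2021.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

---

# Appendices

## A Proofs of the Markov Chain Inequalities

### A.1 Proof of Lemma 4.4

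Fix an integer $1\le p\le n/S$. Among the $S+1$ times $u-Sp,\dots,u-p,u$, the chain is in the same state at two times $t_1<t_2$. The paths on which this happens for a given pair $t_1,t_2$ contribute to $w_u$ the amount
$$\sum_s(\nu M^{t_1})(s)\,M^{t_2-t_1}(s,s)\,(M^{u-t_2}b)(s)\ \le\ w_{u-(t_2-t_1)}.$$
Hence $w_u\le\sum_{j=1}^S(S+1-j)\,w_{u-jp}$.

Average this over the $\lfloor n/S\rfloor\ge n/(2S)$ values of $p$. For each $j$, the indices $u-jp$ are distinct elements of $[u-n,u)$. The coefficients $S+1-j$ sum to at most $S^2$, and the claim follows. ∎

### A.2 Proof of Lemma 4.5

We use the following theorem of Dmitriev and Dynkin (1946); see also Kellogg and Stephens (1978). *For $S\ge3$, every eigenvalue $\lambda$ of an $S\times S$ stochastic matrix satisfies* $\mathrm{Re}\,\lambda+|\mathrm{Im}\,\lambda|\tan(\pi/S)\le1$.

Let $d(\phi)$ be the angular distance from $e^{\mathrm i\phi}$ to the nearest root of unity of order at most $2S$. There are at most $3S^2$ such roots, and $d\le\pi/(2S)$.

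**Lemma A.1.** *Every eigenvalue $\lambda$ of $M$ satisfies $|e^{\mathrm i\phi}-\lambda|\ge d(\phi)/(3S)$ for all $\phi$.*

*Proof.* Write $\lambda=\varrho e^{\mathrm i\psi}$. The claim is immediate if $\varrho\le1/2$, so assume $\varrho>1/2$. By Dirichlet's approximation theorem, there is $1\le p\le2S$ such that $p\psi$ is at distance $\alpha\le\pi/S$ from $2\pi\mathbb Z$. The cited theorem, applied to $M^p$, gives
$$p\log(1/\varrho)\ge\log\cos(\pi/S-\alpha)-\log\cos(\pi/S).$$
The right side is concave in $\alpha$, vanishes at $0$, and is at least $\pi^2/(2S^2)$ at $\pi/S$. It is therefore at least $\pi\alpha/(2S)$. Thus
$$d(\psi)\le\alpha/p\le(2S/\pi)\log(1/\varrho)\le(4S/\pi)(1-\varrho).$$
Put $y=|e^{\mathrm i\phi}-\lambda|$. Then $1-\varrho\le y$ and $|e^{\mathrm i\phi}-e^{\mathrm i\psi}|\le2y$, so the angle between $\phi$ and $\psi$ is at most $\pi y$. Hence $d(\phi)\le(4S/\pi+\pi)y\le3Sy$. ∎

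**Lemma A.2.** *Suppose a visit sequence satisfies $w_u\le Be^{u/n}$ for all $u\ge0$, and $r$ is supported on $[n,2n)$. Then $|\sum_uw_ur_u|=O(S^7B\,\mathrm{disc}(r))$.*

*Proof.* Let $\lambda_1,\dots,\lambda_S$ be the eigenvalues of $M$ with multiplicity, and let $G(\lambda)=\nu(\lambda I-M)^{-1}b$. For $|\lambda|>1$ we have $G(\lambda)=\sum_uw_u\lambda^{-u-1}$. On the circle of radius $\sigma=e^{2/n}$ this gives $|G|\le2nB$, and
$$\sum_uw_ur_u=\frac1{2\pi\mathrm i}\oint G(\lambda)\sum_ur_u\lambda^u\,d\lambda.\tag{6}$$

**Moving the contour.** Put $\kappa=1/(6S^2)$ and $\lambda(\phi)=(\sigma-\kappa d(\phi))e^{\mathrm i\phi}$. Since $|\lambda_j|\le1<\sigma$, we have $|\sigma e^{\mathrm i\phi}-\lambda_j|\ge|e^{\mathrm i\phi}-\lambda_j|$. By Lemma A.1, the radial segment from $\sigma e^{\mathrm i\phi}$ to $\lambda(\phi)$ stays at distance at least $d(\phi)/(6S)$ from each eigenvalue. When $d(\phi)=0$, the segment is a point outside the unit disc. So no pole is crossed, and (6) holds on the contour $\lambda(\phi)$.

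**Bounding $G$.** The function
$$G(\lambda)\prod_{j=1}^S\frac{\sigma(\lambda-\lambda_j)}{\sigma^2-\bar\lambda_j\lambda}$$
is analytic on $|\lambda|\le\sigma$ and has modulus $|G|$ on the boundary. Also $|\sigma^2-\bar\lambda_j\lambda|\le\sigma^2-|\lambda|^2+|\lambda||\lambda-\lambda_j|$ in this disc. On the new contour, the maximum principle therefore gives
$$|G(\lambda)|\le2nB\prod_j\Big(1+\frac{2(\sigma-|\lambda|)}{|\lambda-\lambda_j|}\Big)\le2nB(1+2/S)^S\le2e^2nB.$$

**Bounding the polynomial.** Write $d=d(\phi)$ and $\lambda(\phi)=\omega\zeta$, where $\omega$ is the nearest root of unity of order at most $2S$. The partial sums of $r_u\omega^u$ have modulus at most $2S\,\mathrm{disc}(r)$. Moreover,
$$|1-\zeta|\le7/n+2d,\qquad|\zeta|^u\le e^4e^{-\kappa nd/8}\quad\text{for }n\le u<2n.$$
Summation by parts gives
$$\Big|\sum_ur_u\lambda^u\Big|\le2S\,\mathrm{disc}(r)\,(8+2nd)\,e^4e^{-\kappa nd/8}.$$

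Finally, $|\lambda'(\phi)|\le8$ almost everywhere, and
$$\int_0^{2\pi}(8+2nd)e^{-\kappa nd/8}\,d\phi\le6S^2\int_0^\infty(8+2ny)e^{-\kappa ny/8}\,dy=O(S^6/n).$$
Substituting these bounds in (6) proves the lemma. ∎

*Proof of Lemma 4.5.* For (a), split $r$ into the single entry $r_0$ and its restrictions to the intervals $[2^j,2^{j+1})$. Each restriction has discrepancy at most $2\,\mathrm{disc}(r)$, and $|r_0|\le\mathrm{disc}(r)$. Apply Lemma A.2 with $B=1$.

For (b), put $t_0=t-n$ and $W=\sum_{v=t_0-2S^3n}^{t_0-1}w_v$. Lemma 4.4, with window length $2S^3n$, gives
$$w_{t_0+u}\le\frac1n\Big(W+\sum_{v=t_0}^{t_0+u-1}w_v\Big)\qquad\text{for all }u\ge0.$$
By induction, $w_{t_0+u}\le(W/n)(1+1/n)^u$. Apply Lemma A.2 with time origin $t_0$ and $B=W/n$. ∎

### A.3 Concentration within a Class

**Lemma A.3.** *Consider independent $K_Z$-trajectories of fixed lengths, each started from some $\mu_C$, with $n$ steps in total. For fixed functions $\varphi_u:Z\to[-1,1]$, the sum $\sum_u\varphi_u(z_u)$ is within $3\tau\sqrt{n\iota}$ of its mean with probability at least $1-2e^{-\iota}$.*

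*Proof.* Given the past, all possible values of the next pair lie in one class. Over this class, the conditional expectation of the sum varies by at most $2\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=4\tau$. Apply the Azuma–Hoeffding inequality to the Doob martingale. ∎

## B Proof for the Adversarial Regime

Fix a loss sequence and a comparator. Condition on the history at the start of one call of `Guard`, and use its local time. If the initial check fails, the call takes no steps, so assume it passes.

Let $\vartheta$ be the length of the call. Let $f$ be a certificate from its last successful check, with gain $g$. Let $U$ be the set of exploit steps covered by that check; it omits at most one exploit step. Put $V=\vartheta-|U|$, and let $Y$ be the number of probes.

A probe takes $H+1$ steps and triggers one sync. Every sync takes at most $H^2$ steps in conditional expectation. Thus the expected number of non-exploit steps is at most
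$$3H^2(1+\mathbb EY)+\mathbf 1\{k\ge2\}\,H^2\,\mathbb E\vartheta/L.\tag{7}$$
We also have $\mathbb EY\le\Gamma\log_2T\cdot8^{i_{\max}}Q/\epsilon^2$, and $\epsilon^{-2}\le\sqrt T\le L$. Consequently
$$\mathbb EV,\ \mathbb EY,\ \Gamma n_0=\widetilde O\big(\mathrm{poly}(S,A,H)\sqrt T\big).\tag{8}$$

### B.1 Regret Decomposition

Inequality (1) holds for the comparator for every member of $\mathcal F$ and every fixed interval. Therefore $\sum_{u<\vartheta}\langle\rho_u,f\rangle\ge g\vartheta-H^2$ on every outcome. The regret during the call is thus at most $H^2+\mathsf{Own}+\mathsf{In}+\mathsf{Out}$, where
$$\mathsf{Own}=\sum_{u<\vartheta}(\ell_u(z_u)-g),\qquad\mathsf{In}=\sum_{z\in Z}\sum_{u<\vartheta}\rho_u(z)\big(f(z)-\ell_u(z)\big),$$
and $\mathsf{Out}$ is the same sum as $\mathsf{In}$, taken over $z\notin Z$.

### B.2 Bounding the Terms on $Z$

**Lemma B.1.** *With probability at least $1-1/T$,*
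$$\mathsf{Own}\le2H^2V+4N\tau\sqrt{T\iota},$$
*and for every $z\in Z$,*
$$\mathrm{disc}\big((\ell_u(z)-f(z))_{u<\vartheta}\big)\le4S^2\iota L+V+1.$$

*Proof.* For the analysis, continue the call to the horizon, ignoring returns and capping levels at $i_{\max}$. Condition on its *schedule*, meaning the type of every step and the results of all probes.

The success probability of a jump does not depend on its origin or target, and the probing rule does not use exploit steps. Hence, given the schedule, the runs $I_1,I_2,\dots$ are independent stationary $K_Z$-trajectories started from $x_Z$. Their initial classes $C_1,C_2,\dots$ are independent and uniform. For $u\in I_j$, let $p_u$ be the law of $z_u$ given $C_j$. Then $0\le p_u\le kx_Z$, and $p_u$ has mean $x_Z$.

**The good event.** By Lemma A.3, for each $z$ and each initial part $I$ of the list of exploit steps,
$$\Big|\sum_{u\in I}(\mathbf 1\{z_u=z\}-p_u(z))\Big|\le3\tau\sqrt{|I|\iota}\tag{9}$$
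except with probability $2e^{-\iota}$.

Next fix $z\in Z$, a progression $\mathsf P$, and $v\in\{0,1/T,\dots,1\}$. Define
$$r_u=(\ell_u(z)-v)\mathbf 1\{u\in\mathsf P\},\qquad X_j=\sum_{u\in I_j}r_up_u(z),\qquad b_j=5\tau\sqrt{|I_j|\iota}.$$
The variable $X_j$ is a function of $C_j$. Call run $j$ *wild* if $|X_j|>b_j$ for some value of $C_j$, and *tame* otherwise. Wildness is determined by the schedule. We require three events:

1. For each $I$ that is a run or an initial part of the exploit steps, $|\sum_{u\in I}r_u(\mathbf 1\{z_u=z\}-p_u(z))|\le3\tau\sqrt{|I|\iota}$.
2. If there are at least $\lceil k\iota\rceil$ wild runs, then one of the first $\lceil k\iota\rceil$ has $|X_j|>b_j$.
3. For every $j'$, $|\sum_{j\le j',\ j\text{ tame}}(X_j-\mathbb EX_j)|\le8\tau\iota\sqrt T$.

These fail with probability at most $4Te^{-\iota}$, $e^{-\iota}$ and $2Te^{-\iota}$, respectively. The reasons are Lemma A.3, the bound $(1-1/k)^{k\iota}\le e^{-\iota}$, and Hoeffding's inequality. A union bound over $(z,\mathsf P,v)$ and (9) gives total failure probability at most $44S^2NT^2e^{-\iota}\le1/T$. Assume that none of these events fails.

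**The learner's loss.** Use (5) with modulus $1$, then (9) and $0\le f\le1$ on $Z$:
$$\sum_{u\in U}\ell_u(z_u)\le\sum_{u\in U}\langle p_u,f\rangle+4N\tau\sqrt{T\iota}.$$
On each run, (1) bounds the sum of $\langle p_u,f\rangle-g$ by $H^2$. At most $V$ runs meet $U$, because each is preceded by a sync. The steps outside $U$ add at most $V$. This proves the first claim.

**The discrepancy.** Fix $z$ and $\mathsf P$, and choose $v$ within $1/T$ of $f(z)$. Let $U'$ be any initial part of $U$. By (5) and event 1,
$$\Big|\sum_{u\in I}r_up_u(z)\Big|\le5\tau\sqrt{|I|\iota}$$
for $I=U'$ and for each complete run $I\subseteq U'$. By event 2, $U'$ contains fewer than $\lceil k\iota\rceil$ complete wild runs.

If $k=1$, then $p_u=x_Z$. If $k\ge2$, the wild runs and the last partial run contain at most $2k\iota L$ steps of $U'$, and $|p_u(z)-x_Z(z)|\le kx_Z(z)$ at each of them. Event 3 controls the remaining runs. In both cases,
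$$x_Z(z)\Big|\sum_{u\in U'}r_u\Big|\le13\tau\iota\sqrt T+2k^2\iota L\,x_Z(z).$$
Since $x_Z(z)\ge1/\tau$ and $\tau^2\sqrt T\le L$, the sum is at most $4S^2\iota L$ in absolute value. Replacing $v$ by $f(z)$ adds at most $1$, and the steps outside $U$ add at most $V$. ∎

We always have $\mathsf{Own}+\mathsf{In}\le2T$. Lemma B.1, Lemma 4.5(a) and (8) therefore give
$$\mathbb E[\mathsf{Own}+\mathsf{In}]\le\widetilde O\big(\mathrm{poly}(S,A,H)\,L\big).\tag{10}$$

### B.3 Bounding the Term outside $Z$

**Lemma B.2.** $\mathbb E[\mathsf{Out}]\le N(\Gamma n_0+H\,\mathbb EY+H)$.

*Proof.* Fix $z\notin Z$. Write $w_u=\rho_u(z)$, $r_u=\ell_u(z)-\hat\ell(z)$ and $\hat r_u=\hat r_u(z)$.

Consider a phase of length $n$. At level $i$, a single entry satisfies $|\hat r_u|\le NH/q\le2^{-i}\epsilon n$. By the escalation rule, the entries on the whole interval $J$ spent at that level have discrepancy at most $\epsilon|J|+2^{1-i}\epsilon n$. Summing over levels, the entries of the phase have discrepancy at most $5\epsilon n$.

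Apply Lemma 4.5(b) to every phase that starts before $\vartheta$. For a phase of length $n_j$, the look-back interval lies in $[\Gamma n_j/2,2\Gamma n_j)\cap[0,\vartheta)$. Each time therefore belongs to at most $2\Gamma$ look-back intervals. On every outcome,
$$\Big|\sum_uw_u\hat r_u\Big|\le5\epsilon\,c_0S^7\cdot2\Gamma\sum_{u<\vartheta}w_u=\Lambda\epsilon\sum_{u<\vartheta}w_u.\tag{11}$$

Whether $u$ is open, and its probing rate, are determined before step $u-H$. Every probe that starts is completed. Hence $\mathbb E\hat r_u=r_u\Pr(u\text{ is open})$. The set of open times differs from $[0,\vartheta)$ in at most $\Gamma n_0+HY+H$ elements, and $|w_ur_u|\le1$. So
$$\mathbb E\sum_{u<\vartheta}w_ur_u\ \ge\ \mathbb E\sum_uw_u\hat r_u-(\Gamma n_0+H\,\mathbb EY+H).\tag{12}$$
By (4), $f(z)-\ell_u(z)\le-r_u-\Lambda\epsilon$. Combine this with (11) and (12), and sum over $z$. ∎

### B.4 Proof of Theorem 4.1, Part 1

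By (8), (10) and Lemma B.2, each call of `Guard` has conditional expected regret at most $\widetilde O(\mathrm{poly}(S,A,H)L)$. There are at most $N\log_2T$ calls. Estimation and screening together take $\widetilde O(\mathrm{poly}(S,A,H)\sqrt T)$ steps in expectation, and each such step adds at most $1$ to the regret.

Finally, condition on the history when the base algorithm starts. The rest of the comparator's trajectory is again a comparator, so the remaining regret is at most $R$. ∎

## C Proof for the Stochastic Regime

By (2), it suffices to bound the expected total cost. Call $\hat\ell$ *accurate* if $\|\hat\ell-\bar\ell\|_\infty\le\epsilon$. Each estimate is accurate except with probability $2Ne^{-2\iota}$. If $\hat\ell$ is accurate and $2\Lambda\epsilon\le\Delta$, then $f_*$ satisfies (4) for $Z=Z_*$.

### C.1 Analysis of the Subroutines

The next three lemmas assume that $\hat\ell$ is accurate. Probabilities are conditional on the history at the start of the call.

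**Lemma C.1.** *We have $m(z)\le4\tau_*\epsilon$ on $Z_*$, and $m(z)\ge\Delta-\epsilon$ outside $Z_*$.*

*Proof.* Accuracy gives $|\hat g-g_*|\le\epsilon$. So $f_*$ is feasible in (3), which proves the second claim. For any feasible $f$, the function $\hat\ell+\epsilon-f$ is nonnegative. Its mean under $x_*$ is at most $g_*+2\epsilon-(\hat g-\epsilon)\le4\epsilon$. Since $x_*\ge1/\tau_*$ on $Z_*$, the first claim follows. ∎

**Lemma C.2.** *The expected cost of* `Screen`$(Z)$ *is at most*
$$\mathrm{poly}(S,H)\,\iota\,\big(1+\mathbf 1\{Z\ne Z_*\}\,\tau^5/\Delta\big).$$
*Except with probability $1/(NT^2)$, both of the following hold:*

*(a) It does not reject if $Z=Z_*$ and $2\Lambda\epsilon\le\Delta$.*

*(b) It does not accept if $Z\ne Z_*$ and $\min\{\Delta/\tau,\epsilon/\tau_*\}>16\tau^2\sqrt{2\iota}\,T^{-1/4}$.*

*Proof.* In stage $n$, the expected number of visits to $z$ is $kn\,x_Z(z)$. Apply Lemma A.3 to this count and Hoeffding's inequality to the loss noise. Except with probability $4NTe^{-\iota}\le1/(NT^2)$, we get $|\tilde\ell-\bar\ell|\le\xi_n$ on $Z$ in every stage. Assume this event. Under the conditions of (a), $f_*$ passes every stage, which proves (a).

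Put $\gamma=\langle x_Z,\delta\rangle=\langle x_Z-x_*,\bar\ell\rangle\le1$. Suppose stage $n$ passes with some $f$. Then $|\bar\ell-f|\le2\xi_n$ on $Z$ and $\bar\ell-f\ge\epsilon$ outside $Z$. Since $\langle x_Z-x_*,f\rangle=0$,
$$\gamma+\epsilon\,x_*(\mathcal Z\setminus Z)\le4\xi_n.\tag{13}$$
If $Z\not\subseteq Z_*$, then $\gamma\ge\Delta/\tau$. If $Z_*\not\subseteq Z$, then $x_*(\mathcal Z\setminus Z)\ge1/\tau_*$. The last stage has $n\ge\sqrt T/2$, so (b) follows.

The syncs cost $O(SH^4\iota)$ in expectation. The other steps of stage $n$ have expected cost $kn\gamma$, which is zero if $Z\subseteq Z_*$. Otherwise, (13) shows that on the good event only stages with $n\le512\tau^4\iota/\gamma^2$ are executed. Running all of these stages has expected cost $O(S\tau^4\iota/\gamma)=O(S\tau^5\iota/\Delta)$. The exceptional event adds $O(H^2)$. ∎

**Lemma C.3.** *A call of* `Guard`$(Z_*)$ *of length $\vartheta$ has expected cost at most*
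$$\mathrm{poly}(S,A,H)\,\iota/\epsilon^2+\mathbf 1\{k_*\ge2\}\,2H^4\,\mathbb E\vartheta/L.$$
*If $2\Lambda\epsilon\le\Delta$, it runs until the horizon with probability at least $1-1/T$.*

*Proof.* Consider level $i$ in a phase of length $n$, and put $b=NH/q$ and $y=2^{-i}\epsilon n$. Given the probes for earlier times, $\hat r_u(z)$ has mean in $[-\epsilon,\epsilon]$ and second moment at most $b$. It is also bounded by $b$. Escalation therefore requires one of at most $3S^2N$ martingales to exceed $y$ in absolute value. Each of them has increments bounded by $2b$ and total conditional variance at most $nb$.

By Freedman's (1975) maximal inequality, each does so with probability at most
$$2\exp\Big(-\frac{y^2}{2nb+4by/3}\Big)\le2\exp\Big(-\frac{y^2}{4nb}\Big)=2(96S^2N)^{-2^i}.$$
So, once level $i$ is reached, it escalates with probability at most $16^{-2^i}$. In particular, level $i$ is reached with probability at most $16^{-i}$. The expected number of probes in the phase is at most
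$$\sum_i16^{-i}\,8^iQ/\epsilon^2\le2Q/\epsilon^2.$$
Hence $\mathbb EY\le2\Gamma Q\log_2T/\epsilon^2$. Exploit steps cost nothing, and other steps cost at most $2H^2$ each. The cost bound now follows from (7).

The probability that some phase exceeds level $i_{\max}$ is at most $T\cdot16^{-\iota}$. If $2\Lambda\epsilon\le\Delta$, then $f_*$ satisfies (4) and equals $\bar\ell$ on $Z_*$. By Hoeffding's inequality, it satisfies every instance of (5) except with probability $6S^2NT^2e^{-2\iota}$. These two probabilities sum to at most $1/T$. ∎

### C.2 Proof of Theorem 4.1, Part 2

Let $\epsilon_*$ be the largest power of $1/2$ not exceeding $\Delta/(2\Lambda\tau_*^5)$. The condition on $T$ that we need is
$$\sqrt T>512\,\iota\,\epsilon_*^{-4},\tag{14}$$
which holds for $T\ge\mathrm{poly}(S,A,\tau_*,1/\Delta)$. It implies $\epsilon_*\ge T^{-1/4}$.

For every candidate with $\epsilon\ge\epsilon_*$, we have $\tau,\tau_*\le\epsilon_*^{-1/5}$. Hence $\min\{\Delta/\tau,\epsilon/\tau_*\}\ge\epsilon_*^{6/5}$, and (14) implies the inequality required in Lemma C.2(b). At $\epsilon=\epsilon_*$, Lemma C.1 and $L\ge\tau_*^2\sqrt T$ show that $Z_*$ is a candidate.

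An inaccurate estimate, or an exceptional event of Lemma C.2 or C.3, occurs with total probability $O(1/T)$. The calls that start after the first such event therefore contribute $O(H^2)$ to the expected cost. Until then, `Guard` is called only on $Z_*$. If no such event occurs, then at some $\epsilon\ge\epsilon_*$ a call of `Guard` runs until the horizon, unless the horizon has been reached earlier.

We now sum conditional expected costs. For each $\epsilon\ge\epsilon_*$, estimation costs $O(NH^4\iota/\epsilon^2)$. Screening costs $\mathrm{poly}(S,A,H)\,\iota/(\epsilon\Delta)$, because $\tau^5\le1/\epsilon$. Guarding is bounded by Lemma C.3, and the lengths of all calls sum to at most $T$. The total is at most
$$\mathrm{poly}(S,A,H)\,\iota/\epsilon_*^2+\mathbf 1\{k_*\ge2\}\,2H^4T/L.$$
Together with (2), this proves the claim. ∎

### C.3 Removing $\tau_*$ from the Leading Term

Take $L=\lceil T^{2/3}\rceil$ and prepend the following pass to Algorithm 1. Sample each pair $\lceil\iota\rceil$ times, compute the scores (3) with accuracy $\iota^{-1/4}$, and set $Z_0=\{z:m(z)\le\iota^{-1/8}\}$. Suppose $Z_0$ is recurrent, $\tau(Z_0)\le\iota$, and $\tau(Z_0)^2\sqrt T\le L$. Then run the loop of Algorithm 1 for $\epsilon\ge\max\{1/\iota,T^{-1/4}\}$, with $Z_0$ as the only candidate. Appendix B never uses the condition $\tau^5\le1/\epsilon$, so the adversarial bound is unchanged.

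Fix an instance with $k_*=1$ and let $T$ be large. By Hoeffding's inequality and Lemma C.1, $Z_0=Z_*$ except with probability $2Ne^{-2\sqrt\iota}$.

If $Z_0=Z_*$, then with probability $1-O(1/T)$ the pass never goes beyond the first $\epsilon\le\Delta/(2\Lambda)$. Lemmas C.2 and C.3 bound the expected cost by $\mathrm{poly}(S,A,H)\,\iota/\Delta^2$.

If $Z_0\ne Z_*$, Lemma C.2(b) applies to every call in the pass, because $\tau$ and $1/\epsilon$ are at most $\iota$. The pass and the main loop then have expected cost polynomial in $\iota$. Multiplied by $2Ne^{-2\sqrt\iota}$, this contribution tends to zero. Hence $\limsup_T\mathrm{Reg}_T/\log T\le\mathrm{poly}(S,A,H)/\Delta^2$. ∎

## D The Base Algorithm

The following is a variant of the exponential-weights algorithm of Dai et al. (2022). We include the proof because our comparators are randomized and may start anywhere.

**Lemma D.1.** *There is an algorithm with adversarial regret $\widetilde O((SA+H^2)T^{2/3})$.*

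*Proof.* Let $\mathcal E$ consist of the comparators with a deterministic initial state and action probabilities that are multiples of $1/(AT^2)$. Then $\log|\mathcal E|=O(SA\iota)$. By coupling, the best member of $\mathcal E$ has total loss within $1$ of the best comparator.

Divide time into blocks of length $B=\lceil T^{1/3}\rceil$. At the start of a block, draw $e$ from the exponential-weights distribution $p$ on $\mathcal E$. Repeat jumps, each to a fresh sample of the state law of $e$ at the landing time, until one succeeds or the block ends. Then follow the policy of $e$.

The success time $t_0$ is independent of $e$. Given $t_0$, the pair $z_t$ therefore has law $\bar\rho_t=\sum_ep(e)\rho_t^e$ for all $t\ge t_0$ in the block. Feed exponential weights the losses
$$\hat L(e)=\sum_{t\ge t_0\text{ in the block}}\frac{\rho_t^e(z_t)\,\ell_t(z_t)}{\bar\rho_t(z_t)}.$$

The expectation of $\hat L(e)$ is at most the loss of $e$ in the block, and $\langle p,\hat L\rangle$ equals the learner's loss from $t_0$ on. By Cauchy–Schwarz,
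$$\langle p,\hat L^2\rangle\le B\sum_{t\ge t_0}1/\bar\rho_t(z_t),$$
and each summand has expectation at most $N$. The standard bound for exponential weights with nonnegative losses and rate $\eta$ gives
$$\mathrm{Reg}_T\le\frac{\log|\mathcal E|}{\eta}+\frac{\eta BNT}{2}+H^2\lceil T/B\rceil+1.$$
Optimizing $\eta$ proves the lemma. ∎
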